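# How Many Interactions Can a Consensus Graph Capture? Optimal Alignment Width for Two-Layer Feature Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated feature fusion (Ma, Hoang and Chen, 2023) maps the frozen $d$-dimensional representations of $n$ clients linearly into a common space of width $D$. It then applies a two-layer graph convolutional network on a learned consensus graph, whose purpose is to capture interactions among clients. We determine how far this is possible for two classes, representations with a joint density, and a hidden layer with biases and unlimited size. For any family of interactions, we express the least sufficient width through a covering-design parameter, up to an additive $d+1$. For all $k$-way interactions, with $k\ge2$ fixed, this width is $(1+o(1))\,d\,n^{1-1/k}$, whereas concatenation and permutation alignment need $nd$. At a fraction $\alpha<1$ of the optimal width, the best classification error on explicit, increasingly oscillatory tasks tends to $\pi^{-1}\arccos\alpha^{k/2}$. For Gaussian representations and squared loss, a polynomial of degree $2k$ has the same threshold. The results concern what the model can represent, and not how to train it.

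## 1 Introduction

When several parties hold different features of the same data, joint training can be too costly to coordinate. Ma et al. (2023) proposed federated feature fusion (F³) for this situation. Each client trains alone and uploads a representation. A server aligns the representations with learned matrices and combines them with a graph convolutional network (GCN) on a learned graph. Their ablations indicate that both the alignment and the graph help.

These ablations leave the limits of the design open. Without a graph, the logit is additive across clients. With the complete graph, all nodes receive the same message, which must be as wide as the concatenation to retain every feature. Between these extremes, we ask:

**With the best graph and the best alignment, how wide must the common space be to capture all interactions of a given order?**

**Main Contribution.** We answer this question with a sharp leading constant. Two difficulties arise.

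**C1. A node receives a mixture of clients.** Counting neighbors gives no lower bound, because many nodes might jointly recover an interaction that none can decode. Moreover, a classifier needs only the correct sign, so a bound on the approximation of logits is not enough.

**C2. Parameters are shared.** A client uses one alignment matrix for all its neighbors, and all nodes apply one nonlinear map. A construction must let every node decode its neighborhood and identify itself from a single vector.

For representations with a joint density and an unlimited hidden layer, we obtain the following.

**1.** We characterize the optimal width of every family of interactions up to an additive $d+1$, and bound the classification error below that width (Section 3).

**2.** For $k$-way interactions, we give asymptotically optimal undirected graphs and separate soft from hard alignment (Section 4).

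**3.** For Gaussian representations and squared loss, we obtain the same threshold from a low-degree polynomial (Section 5).

## 2 Problem Formulation

Let $h=(h^1,\dots,h^n)\in\mathbb R^{nd}$ collect the local representations. Throughout, $h$ has a Lebesgue density $p$, and the clients may be dependent. For $S\subseteq[n]$, let $h^S$ be the subvector held by $S$, and let $E_S\subseteq\mathbb R^{nd}$ be the corresponding coordinate subspace.

**Global Model.** Let $A$ be a binary adjacency matrix. F³ samples its entries independently, so $A$ need not be symmetric. Put $N_i=\{i\}\cup\{j:A_{ij}=1\}$. The normalized matrix has $\widehat A_{ij}=(|N_i||N_j|)^{-1/2}$ for $j\in N_i$, and zeros elsewhere. An *F³ model of width $D$* is

$$
g(h)=\sum_{i=1}^n c_i\,\phi(z_i),\qquad z_i=\sum_{j\in N_i}\widehat A_{ij}P_jh^j,\qquad c_i=\frac1n\sum_{l=1}^n\widehat A_{li}>0. \tag{1}
$$

Here $P_j\in\mathbb R^{D\times d}$, and $\phi$ is a ReLU network with one hidden layer of any size. This is the difference of the two logits in the GCN of Ma et al., with the hidden bias that their formula omits restored.

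The alignment is *soft* if the $P_j$ are unrestricted. It is *hard* if each $P_j$ has distinct standard basis vectors as columns, so that it permutes the zero-padded representation. Alignments are soft unless we say otherwise.

**Relaxed Model.** Our general lower bounds hold for the larger class

$$
\mathcal R_D=\Big\{\sum_{i=1}^n\phi_i(L_ih):\ L_i\in\mathbb R^{D\times nd},\ \phi_i\text{ Borel}\Big\}.
$$

This class includes weighted graphs, relaxed edge samples, edge-specific alignments and unshared node maps. A bound for it applies to each sampled graph, and hence to the expected error under any graph distribution.

**Interaction Tasks.** Let $\mathcal H$ be a nonempty family of nonempty subsets of $[n]$. An *$\mathcal H$-task* is a label function

$$
y(h)=\operatorname{sign}\sum_{S\in\mathcal H}f_S(h^S)
$$

with Borel $f_S$, where $\operatorname{sign}0=1$. Write $\operatorname{err}(g,y)=\Pr(\operatorname{sign}g(h)\ne y(h))$. A width is *sufficient* if F³ models of that width achieve arbitrarily small error on every $\mathcal H$-task. The graph and alignment may depend on the task. Let $D^*(\mathcal H)$ be the least sufficient width.

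**Coverings.** Blocks $B_1,\dots,B_n\subseteq[n]$ *cover* $S$ if some $B_i$ contains $S$. Let $\rho(m)$ be the largest fraction of $\mathcal H$ covered by $n$ blocks of size at most $m$. Let $s(\mathcal H)$ be the least $m$ with $\rho(m)=1$.

## 3 Characterizing the Alignment Width

A message of width $D$ can hold $\lfloor D/d\rfloor$ complete representations. Our first result says that no way of mixing the clients improves on this simple use of the space.

**Theorem 1.** For every density $p$ and every family $\mathcal H$,

$$
d\,s(\mathcal H)\ \le\ D^*(\mathcal H)\ \le\ d\,s(\mathcal H)+d+1.
$$

If the graph must be undirected, width $3d\,s(\mathcal H)+1$ is sufficient.

The lower bound comes from the following tasks.

**Definition 1.** Let $\Phi$ be the standard normal CDF and $\{x\}$ the fractional part of $x$. With the convention $\Phi^{-1}(0)=0$, define for $\lambda>0$

$$
\xi_S^\lambda(h)=\Phi^{-1}\big(\{\lambda e^{\|h^S\|^2}\}\big),\qquad y_\lambda(h)=\operatorname{sign}\sum_{S\in\mathcal H}\xi_S^\lambda(h).
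$$

As $\lambda\to\infty$, the terms $\xi_S^\lambda$ converge in law to independent standard normals. A predictor that sums a fraction $\rho$ of them therefore has limiting error

$$
\Psi(\rho)=\frac1\pi\arccos\sqrt\rho,
$$

by Sheppard's formula for the signs of two correlated Gaussians. The relaxed model does no better.

**Theorem 2.** Fix $p$, $\mathcal H$ and an integer $m\ge0$. If $D<d(m+1)$, then

$$
\liminf_{\lambda\to\infty}\ \inf_{g\in\mathcal R_D}\operatorname{err}(g,y_\lambda)\ \ge\ \Psi(\rho(m)). \tag{2}
$$

If $D>d(m+1)$, the infimum of the error over F³ models of width $D$ has limit superior at most $\Psi(\rho(m))$.

The lower bound also survives further layers of fixed size.

**Corollary 1.** Inequality (2) holds for the models $\Gamma(\phi_1(L_1h),\dots,\phi_n(L_nh))$, where the $\phi_i:\mathbb R^D\to\mathbb R^\ell$ are Borel and $\Gamma$ is a feed-forward ReLU network with arbitrary weights, provided that $\ell$ and the architecture of $\Gamma$ do not depend on $\lambda$.

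**Discussion.** To address **C1**, we place a small grid with $t^n$ points around a random input, choosing its $i$th direction to be invisible to node $i$. On this grid the model has at most $nt^{n-1}$ degrees of freedom. The interactions that no node can decode contribute $t^n$ asymptotically independent noise variables, which is too many to fit.

To address **C2**, we choose the alignment in general position and leave one coordinate spare. Distinct small neighborhoods then send their messages into distinct proper subspaces, which one shared map can tell apart.

## 4 Designing the Consensus Graph

Let $\mathcal H_k$ consist of all $k$-element subsets of $[n]$.

**Theorem 3.** Fix $k\ge2$ and let $n\ge k$. The following hold for every $d$ and every density $p$, with asymptotics as $n\to\infty$.

**(a) Soft alignment.** We have

$$
d\,n^{1-1/k}\ \le\ D^*(\mathcal H_k)\ \le\ (1+o(1))\,d\,n^{1-1/k}.
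$$

If $n=1+q+\dots+q^k$ for a prime power $q$, and $m=(n-1)/q$, then $dm\le D^*(\mathcal H_k)\le dm+d+1$. For odd $k$, the last upper bound improves to $dm+1$. All these upper bounds use undirected graphs.

**(b) Hard alignment.** The least sufficient width is exactly $nd$.

**(c) Error at a given width.** Suppose $D/(dn^{1-1/k})\to\alpha\in(0,\infty)$. The limit inferior and limit superior, as $\lambda\to\infty$, of the best error on $y_\lambda$ both tend to

$$
\frac1\pi\arccos\big(\min\{1,\alpha\}^{k/2}\big).
$$

This holds for $\mathcal R_D$, for F³, and for F³ restricted to hard alignment and undirected graphs.

The table compares the variants of the model. Its first three rows are verified in Appendix D.

| Graph | Alignment | Least sufficient width for $\mathcal H_k$ |
|---|---|---|
| Empty | Soft | No width suffices |
| Best | None, or square ($D=d$) | Insufficient |
| Complete (concatenation) | Soft | $nd$ |
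| Best | Hard | $nd$ |
| Best | Soft | $(1+o(1))\,d\,n^{1-1/k}$ |

**Discussion.** With $d=16$ and $n=183$, the optimal width for pairwise interactions lies between 224 and 241, against 2928 for concatenation. With $d=16$ and $n=156$, the optimal width for three-way interactions is 496 or 497, against 2496.

The best consensus graph need not resemble the graph of interactions. In $\mathcal H_2$ every pair interacts, yet the complete graph is worse than a sparse one by a factor of about $\sqrt n$.

Parts (b) and (c) also delimit the advantage of soft alignment. Below width $nd$, a hard alignment always misses some interaction. Just above the soft threshold, however, it need only miss a vanishing fraction of them.

## 5 Approximating a Polynomial Target

Theorem 2 uses rapidly oscillating tasks and gives no bound on the required $\lambda$. For squared loss, oscillation is unnecessary.

**Theorem 4.** Let $h\sim\mathcal N(0,I_{nd})$ and $2\le k\le n$, and put

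$$
f(h)=\sum_{|S|=k}\ \prod_{j\in S}\big(\|h^j\|^2-d\big).
$$

Every $g\in\mathcal R_D$ with square-integrable summands, and in particular every F³ model of width $D$, satisfies

$$
\frac{\mathbb E(f-g)^2}{\mathbb Ef^2}\ \ge\ \frac{2^k}{\binom{2k}{k}}\left(1-\frac{n\binom{D+k-1}{k}}{\binom nk d^k}\right). \tag{3}
$$

At the sufficient widths of Theorem 3(a), F³ approximates $f$ arbitrarily well in $L^2$.

For fixed $k$ and $D\sim\alpha dn^{1-1/k}$, the bracket in (3) tends to $1-\alpha^k$. Thus for $k=2$, one quartic polynomial forces relative squared error at least $\frac23(1-\alpha^2)-o(1)$.

## 6 Related Work

The closest quantitative result that we know is in distributed computing. Maheri, Namboodiri and Elia (2026) allocate $n$ files to $N$ workers so that every $k$-wise subfunction finds its inputs at one worker. They bound the optimal load for the complete family between $n/N^{1/k}$ and $4en/N^{1/k}$. Their model *requires* a worker to receive the input files themselves. For $N=n$, Theorem 2 proves that the covering obstruction persists when workers may receive arbitrary real linear mixtures, and when only the sign of the sum is wanted, with small error probability. Appuswamy et al. (2011) compare linear coding with routing for exact computation over finite alphabets.

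The combinatorial ingredients are classical. These are coverings by projective hyperplanes (see Gordon et al., 1995), the bound of Schönheim (1964), polarity graphs (Erdős and Rényi, 1962), and their affine versions (see Lazebnik and Woldar, 2001). Our contribution is to show that they determine the width of model (1).

The class $\mathcal R_D$ consists of sums of multivariate ridge functions, for which Lin and Pinkus (1993) characterize density. Maiorov (1999) and Geuchen et al. (2024) obtain sharp Sobolev approximation orders in norm, with the dimensions fixed and the number of summands growing. Those results do not give a width threshold or a classification error. Shifting along directions that a summand cannot see goes back at least to Diaconis and Shahshahani (1984), and counting sign patterns is a standard route to approximation lower bounds (Warren, 1968). We combine these ideas with equidistribution. Theorem 4 adapts the partial derivative method of Nisan and Wigderson (1997).

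For neural architectures, Wagstaff et al. (2019) study the latent dimension of sum pooling. Loukas (2020) derives depth–width bounds for graph networks under limited precision. Razin et al. (2023) measure interactions on a given graph through separation rank. Here the graph is a design variable and precision is unlimited.

## 7 Conclusion

Under our assumptions, a consensus graph with soft alignment reduces the width needed for $k$-way interactions by a factor of $(1+o(1))n^{1/k}$, and no graph or linear alignment can save more. Width is not a parameter count, since our constructions may need a very large hidden layer. We make no claim that gradient descent finds them. The lower bounds do not cover nonlinear alignment or a second nonlinear stage of unlimited size.

## A Realizing Neighborhood Functions

Fix a graph and an alignment. Let $U_i$ be the span of the columns of all $P_j$ with $j\in N_i$. Call node $i$ *readable* if these columns are linearly independent and $U_l=U_i$ implies $N_l=N_i$.

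**Lemma 1.** Let $F=\sum_iF_i(h^{N_i})$, where the sum is over readable nodes and the $F_i$ are Borel. Then $\inf_\phi\operatorname{err}(g,\operatorname{sign}F)=0$ in model (1). If all summands of $F$ are square integrable, then also $\inf_\phi\mathbb E(g-F)^2=0$.

**Proof.** The map $h\mapsto z_i$ is onto $U_i$. Since $h$ has a density, $z_i$ almost surely avoids any fixed proper subspace of $U_i$. Hence it almost surely lies in

$$
U_i^\circ=U_i\setminus\bigcup_{l:\,U_i\not\subseteq U_l}U_l.
$$

The sets $U_i^\circ$ and $U_l^\circ$ are disjoint whenever $U_i\ne U_l$.

Nodes with the same neighborhood have the same message. Merge them, adding their weights $c_i$ and their functions $F_i$. At a readable node, $h^{N_i}$ is a linear function of $z_i$. Define $\phi^*=F_i/c_i$ on $U_i^\circ$ through this linear function, and set $\phi^*=0$ off the union of these sets. Then $\sum_ic_i\phi^*(z_i)=F$ almost surely.

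For any finite Borel measure $\mu$, networks with one hidden layer and a bounded nonconstant activation are dense in $L^2(\mu)$ (Hornik, 1991). A difference of two shifted ReLUs is such an activation. Taking $\mu$ to be the sum of the laws of the $z_i$ proves the $L^2$ claim.

In general, truncating $\phi^*$ first gives models $g\to F$ in probability. One more hidden unit adds a constant $\eta>0$ to $g$. If $\Pr(F=-\eta)=0$, then $\operatorname{err}(g+\eta,\operatorname{sign}F)\to\Pr(-\eta<F<0)$. Let $\eta\downarrow0$. ∎

**Lemma 2.** There is a soft alignment of width $D$ under which, in every graph, every node with $d|N_i|<D$ is readable.

**Proof.** Take the $nd$ columns of $P_1,\dots,P_n$ to be $(1,x,\dots,x^{D-1})^\top$ for distinct reals $x$. Any $D$ or fewer of them are independent. If $d|N_i|<D$, the columns belonging to $N_i$ are therefore independent, and no other column lies in $U_i$. So $U_l=U_i$ forces $N_l\subseteq N_i$, and comparing dimensions gives equality. ∎

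## B Bounding the Classification Error

For nonempty $S$ and $u\in\mathbb R^{nd}$, put $G_{S,u}(h)=\exp\|h^S+u^S\|^2$.

**Lemma 3.** Let $\psi_r=\sum_j\kappa_jG_{S_j,u_{j,r}}$ be a finite sum with fixed integer coefficients, where $u_{j,r}\to u_j$. Suppose that for some $j$ with $\kappa_j\ne0$, the pair $(S_j,u_j^{S_j})$ differs from all the other pairs. Then $\mathbb E\,e^{2\pi\mathrm i\lambda_r\psi_r(h)}\to0$ whenever $\lambda_r\to\infty$.

**Proof.** Exponentials of real polynomials with pairwise nonconstant differences are linearly independent. To see this, restrict to a line on which all differences remain nonconstant. On that line, one exponential dominates the others at infinity.

Distinct pairs $(S,u^S)$ give polynomials $\|h^S+u^S\|^2$ with nonconstant differences, and none of these polynomials is constant. The limit $\psi=\lim\psi_r$ is thus a nonconstant analytic function. In particular, $\{\nabla\psi=0\}$ is a closed null set.

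Approximate $p$ in $L^1$ by a smooth function $\chi$ with compact support outside this set. On that support, $\psi_r\to\psi$ in $C^2$. For large $r$, integration by parts gives

$$
\int\chi\,e^{2\pi\mathrm i\lambda_r\psi_r}
=-\frac1{2\pi\mathrm i\lambda_r}\int\operatorname{div}\Big(\frac{\chi\nabla\psi_r}{\|\nabla\psi_r\|^2}\Big)e^{2\pi\mathrm i\lambda_r\psi_r}=O(1/\lambda_r).
$$

The $L^1$ error is arbitrarily small, so the claim follows. ∎

By Weyl's criterion, the vector $(\lambda G_{S,0}(h)\bmod1)_{S\in\mathcal H}$ converges in law to the uniform distribution on a torus. This proves the convergence to independent normals stated in Section 3.

We also use Warren's bound, in the form given by Goldberg and Jerrum (1995): $M\ge w$ real polynomials of degree at most $\delta$ in $w$ variables take at most $(8e\delta M/w)^w$ sign vectors in $\{-,0,+\}^M$.

**Proposition 1.** Let $\lambda_r\to\infty$ and $g_r(h)=\sum_{i=1}^n\phi_{i,r}(\Pi_{i,r}h)$. Here the $\phi_{i,r}$ are Borel, and the orthogonal projections $\Pi_{i,r}$ converge to the projection onto a subspace $V_i$. Call $S$ *visible* if $E_S\subseteq V_i$ for some $i$, and *hidden* otherwise. If a fraction $\rho$ of $\mathcal H$ is visible, then

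$$
\liminf_{r\to\infty}\operatorname{err}(g_r,y_{\lambda_r})\ge\Psi(\rho).
$$

**Proof.** Assume $\rho<1$, since $\Psi(1)=0$. Pass to a subsequence on which the error converges to its limit inferior. Fix $\varepsilon>0$ and an integer $t\ge n$.

*Step 1: choosing a grid.* For vectors $v_i\in V_i^\perp$ and $a\in[t]^n$, put $u_a=\sum_ia_iv_i$. If $S$ is hidden, the map $v\mapsto v^S$ is nonzero on every $V_i^\perp$. So for $a\ne a'$, the condition $u_a^S=u_{a'}^S$ defines a proper subspace of $\prod_iV_i^\perp$.

Choose $(v_1,\dots,v_n)$ outside these finitely many subspaces. Then, for each hidden $S$, the $t^n$ vectors $u_a^S$ are distinct. By continuity of translation in $L^1$, we can scale the $v_i$ down so that $\|p(\cdot-u_a)-p\|_1<\varepsilon$ for all $a$.

Put $v_{i,r}=(I-\Pi_{i,r})v_i$ and $u_{a,r}=\sum_ia_iv_{i,r}$. Then $u_{a,r}\to u_a$, and the same $L^1$ bound holds for large $r$.

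*Step 2: counting predictions.* Fix $h$. The $i$th summand of $g_r(h+u_{a,r})$ does not depend on $a_i$. The $t^n$ values of $g_r$ on the grid are therefore fixed linear functions of $nt^{n-1}$ real numbers. By Warren's bound, their signs lie in a set $\Sigma\subseteq\{\pm1\}^{[t]^n}$, independent of $h$ and $r$, with

$$
\log|\Sigma|\le nt^{n-1}\log(8et/n). \tag{4}
$$

For $Y\in\{\pm1\}^{[t]^n}$, define

$$
\Delta(Y)=\min_{\sigma\in\Sigma}\ t^{-n}\,\#\{a:\sigma_a\ne Y_a\}.
$$

Let $Y^{(r)}_a=y_{\lambda_r}(h+u_{a,r})$. Shifting the input by $u_{a,r}$ changes the error by at most $\varepsilon$. Averaging over $a$ gives, for large $r$,

$$
\operatorname{err}(g_r,y_{\lambda_r})\ge\mathbb E\Delta(Y^{(r)})-\varepsilon. \tag{5}
$$

*Step 3: identifying the limiting labels.* The array

$$
\big(\lambda_rG_{S,u_{a,r}}(h)\bmod1\big)_{S\in\mathcal H,\ a\in[t]^n}
$$

takes values in a compact torus. Along a further subsequence it converges in law to an array $\Theta$.

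By Step 1 and Lemma 3, a Fourier coefficient of $\Theta$ vanishes if its frequency is nonzero at some $(S,a)$ with $S$ hidden. The hidden coordinates of $\Theta$ are thus independent uniforms, and they are jointly independent of the visible coordinates. Lemma 3 also shows that, for each fixed $a$, the vector $(\Theta_{S,a})_{S\in\mathcal H}$ is uniform.

Let $X_a$ and $Z_a$ be the sums of $\Phi^{-1}(\Theta_{S,a})$ over the visible and hidden sets, respectively. Then

$$
X_a\sim\mathcal N(0,\rho|\mathcal H|),\qquad Z_a\sim\mathcal N(0,(1-\rho)|\mathcal H|).
$$

The $Z_a$ are independent of each other and of the whole vector $X=(X_a)_a$. Put $Y_a=\operatorname{sign}(X_a+Z_a)$. The map from the torus to the labels is almost surely continuous at $\Theta$, so $\mathbb E\Delta(Y^{(r)})\to\mathbb E\Delta(Y)$.

*Step 4: bounding the best fit.* Given $X$, the labels $Y_a$ are independent, and $\operatorname{sign}X_a$ is a most likely value of $Y_a$. Any fixed prediction at $a$ is therefore wrong with conditional probability at least

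$$
\beta_a=\Pr(Y_a\ne\operatorname{sign}X_a\mid X).
$$

Sheppard's formula gives $\mathbb E\beta_a=\Psi(\rho)$. Hoeffding's maximal inequality over $\Sigma$, applied conditionally on $X$, yields

$$
\mathbb E\Delta(Y)\ge\Psi(\rho)-\sqrt{\frac{\log|\Sigma|}{2t^n}}. \tag{6}
$$

Combine (4), (5) and (6), then let $t\to\infty$ and $\varepsilon\to0$. ∎

## C Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Let $D<d(m+1)$, and choose $\lambda_r\to\infty$ and $g_r\in\mathcal R_D$ approaching the left side of (2). Each summand of $g_r$ is a function of the projection onto the row space of its matrix $L_i$. Orthogonal projections of rank at most $D$ form a compact set, so we may assume that these projections converge.

The limiting subspaces have $\dim V_i\le D$. Hence the blocks $B_i=\{j:E_{\{j\}}\subseteq V_i\}$ have size at most $m$. They cover exactly the visible sets, and Proposition 1 gives (2).

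Now let $D>d(m+1)$. Take blocks attaining $\rho(m)$ and set $N_i=B_i\cup\{i\}$. Lemma 2 makes every node readable. By Lemma 1, F³ approximates the sign of the sum of the covered terms $\xi_S^\lambda$. The error of this predictor tends to $\Psi(\rho(m))$. ∎

**Proof of Corollary 1.** Only Step 2 changes. The outputs on the grid now depend on $\ell nt^{n-1}+O(1)$ real parameters, including the weights of $\Gamma$. Fix a grid point and an activation pattern of $\Gamma$. All preactivations and the output are then polynomials of bounded degree in these parameters. The signs of these $O(t^n)$ polynomials determine every prediction. Warren's bound gives $\log|\Sigma|=O(t^{n-1}\log t)$, which suffices in (6). ∎

**Proof of Theorem 1.** Write $s=s(\mathcal H)$. If $D<ds$, Theorem 2 with $m=s-1$ gives a task with positive optimal error.

For the upper bound, take $n$ blocks of size at most $s$ covering $\mathcal H$. Set $N_i=B_i\cup\{i\}$ and apply Lemmas 1 and 2 with $D=d(s+1)+1$.

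For an undirected graph, let $b_v$ count the blocks containing client $v$, so that $\sum_vb_v\le ns$. Give $v$ the capacity

$$
\gamma_v=\max\Big\{0,\Big\lfloor\frac{3s-1-b_v}{s}\Big\rfloor\Big\}\ge\frac{2s-b_v}{s}.
$$

The capacities sum to at least $n$. Assign each block to a host within these capacities, and join each host to the members of its blocks. Every host $v$ has $|N_v|\le1+s\gamma_v+b_v\le3s$. Lemmas 1 and 2 apply with $D=3ds+1$. ∎

## D Proof of Theorem 3

Counting the $k$-sets inside each block gives, for $m\le n$,

$$
\rho(m)\le n\binom mk\Big/\binom nk\le n(m/n)^k. \tag{7}
$$

**Proof of (a).** By (7), $s(\mathcal H_k)\ge n^{1-1/k}$. Theorem 1 gives the first lower bound.

Put $\nu_j=1+q+\dots+q^{j-1}$, and first let $n=\nu_{k+1}$ and $m=\nu_k$. Identify the clients with the one-dimensional subspaces, or points, of $\mathbb F_q^{k+1}$. Join distinct points that are orthogonal under the dot product. Each hyperplane $x^\perp$ has $m$ points, so $|N_x|\le m+1$. Any $k$ points lie in some $x^\perp\subseteq N_x$. Lemmas 1 and 2 show that width $d(m+1)+1$ is sufficient.

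For odd $k$, use a nondegenerate alternating form instead. Then $x\in x^\perp$, so $|N_x|=m$ and width $dm+1$ is sufficient.

For the matching lower bound we use Schönheim's argument. Suppose $n$ blocks of size at most $m'\le m$ cover $\mathcal H_k$, and let $b(T)$ count the blocks containing $T$. For $|T|=j<k$,

$$
(m'-j)\,b(T)\ge\sum_{v\notin T}b(T\cup\{v\}),\qquad\frac{n-j}{m'-j}\ge\frac nm>q.
$$

Since $\nu_{i+1}=q\nu_i+1$, downward induction from $j=k$ gives $b(T)\ge\nu_{k+1-j}$. Every client thus lies in at least $m$ blocks. Hence $nm'\ge nm$, so $s(\mathcal H_k)\ge m$.

For general $n$, let $q$ be the largest prime with $n'=\nu_{k+1}\le n$. The prime number theorem gives $n'\sim n$ and $m=\nu_k\sim n^{1-1/k}$. Place one client at each point, and place the other $n-n'$ clients at independent uniform points. Join distinct clients whose points are orthogonal. Every $k$-set still lies in a neighborhood.

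The number of extra clients on a given hyperplane is binomial with mean $\mu=o(m)$. By Chernoff's bound, it exceeds $6\mu+2\log_2n$ with probability at most $n^{-2}$. A union bound gives a placement with $|N_i|\le(1+o(1))m$ for all $i$. Apply Lemmas 1 and 2. ∎

**Proof of (b).** If $D<nd$, some column of $P_j$ equals some column of $P_{j'}$ for two distinct clients $j,j'$. Write $z_i=L_ih$.

If $N_i$ contains both clients, a nonzero combination of the two corresponding coordinate vectors lies in $\ker L_i$. If it omits one of them, that client's entire coordinate subspace lies in $\ker L_i$. In both cases, $E_{\{j,j'\}}$ is not contained in the row space of $L_i$. Every $k$-set containing $j$ and $j'$ is therefore hidden.

There are finitely many graphs and hard alignments of width $D$. Any sequence of such models has a subsequence on which both are constant. Proposition 1 then bounds the optimal error on $y_\lambda$ away from zero for large $\lambda$.

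For $D=nd$, use the complete graph and give the clients disjoint coordinates. All nodes are readable, and Lemma 1 applies. ∎

**Proof of (c).** The lower bound follows from Theorem 2 and (7). For the upper bound we may assume $\alpha<1$. The remaining case follows by padding with zeros and letting $\alpha\uparrow1$.

Let $m=\lfloor D/d\rfloor$, and let $q$ be the largest prime at most $n/m$. Then $mq\sim n$ and $m/q^{k-1}\to\alpha^k<1$. For large $n$, choose a set $X\subseteq\mathbb F_q^{k-1}$ of size $m$. Reserve a *slot* of $d$ coordinates in $\mathbb R^D$ for each $x\in X$, with different slots disjoint.

Identify $mq$ clients with $X\times\mathbb F_q$, and align client $(x,b)$ into slot $x$. Leave the other clients isolated, in arbitrary slots. Join $(x,b)$ and $(x',b')$ when

$$
x\ne x'\qquad\text{and}\qquad b+b'=x\cdot x'. \tag{8}
$$

Each of these $mq$ nodes has exactly one neighbor in every slot other than its own.

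Delete each edge independently with probability $\eta=m^{-1/2}$. By Chernoff's bound, with probability $1-o(1)$ all $mq$ nodes keep at least $m'=(1-2\eta)(m-1)$ neighbors.

Consider two of these nodes. At least $m-2$ slots contain neither of them, and their edges into those slots are all distinct. Their neighborhoods therefore occupy the same set of slots with probability at most

$$
\big(1-2\eta(1-\eta)\big)^{m-2}=o(n^{-2}).
$$

Fix an outcome in which the degree bounds hold and these sets of slots are pairwise distinct. Each neighborhood has at most one client per slot, and an isolated client occupies only one slot. Thus all $mq$ nodes are readable.

Call a $k$-set *generic* if its $k$ slot labels are affinely independent. By (8), a generic set has at most one common neighbor. The affine span of at most $k-1$ labels has at most $q^{k-2}=o(m)$ elements. Choosing members one at a time shows that each of the $mq$ nodes has at least $(m'-q^{k-2})^k/k!$ generic sets among its neighbors. The readable nodes therefore cover at least

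$$
mq\,\frac{(m'-q^{k-2})^k}{k!}=(\alpha^k-o(1))\binom nk
$$

distinct sets. Apply Lemma 1 to the sum of their terms $\xi_S^\lambda$. The limiting error is at most $\Psi(\alpha^k)+o(1)$. ∎

**Remaining rows of the table.** For the empty graph, $V_i\subseteq E_{\{i\}}$. For $D=d$, $\dim V_i\le d$. In either case no $k$-set is visible, so Proposition 1 bounds the limiting error below by $1/2$. For the complete graph, all $V_i$ coincide. If $D<nd$, this subspace fails to contain some $E_{\{j\}}$, so some $k$-set is hidden. Width $nd$ suffices as in (b).

## E Proof of Theorem 4

Let $\mathcal T$ be the family of $k$-sets of scalar coordinates drawn from $k$ different clients, and put $M=|\mathcal T|=\binom nkd^k$. Then

$$
f(h)=\sum_{I\in\mathcal T}\prod_{c\in I}(h_c^2-1).
$$

The summands are orthogonal, so $\mathbb Ef^2=2^kM$.

For a square-integrable function $u$, define

$$
\bar u(x)=\mathbb E\,u(h+x)=\mathbb E\big[u(h)e^{x\cdot h-\|x\|^2/2}\big],\qquad T(u)=\nabla^{2k}\bar u(0).
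$$

The entries of $T(u)$ are the inner products of $u$ with the Hermite polynomials of degree $2k$. Bessel's inequality gives $\mathbb Eu^2\ge\|T(u)\|_F^2/(2k)!$.

Form the $M\times M$ matrix $Q(u)$ with entries $Q(u)_{I,J}=\partial_I\partial_J\bar u(0)$ for $I,J\in\mathcal T$. Ordering $I$ and $J$ separately places each entry in $(k!)^2$ positions of $T(u)$, and different pairs $(I,J)$ occupy different positions. Hence

$$
\mathbb Eu^2\ge\|Q(u)\|_F^2\Big/\binom{2k}{k}. \tag{9}
$$

Since $\bar f(x)=\sum_{I\in\mathcal T}\prod_{c\in I}x_c^2$, the matrix $Q(f)$ is $2^k$ times the identity.

If $u=\phi(Lh)$ and $L$ has row space $V$, then $\bar u(x)$ depends only on the projection of $x$ onto $V$. As a bilinear form on symmetric $k$-tensors, $T(u)$ therefore factors through $\operatorname{Sym}^k(V)$. This space has dimension at most $\binom{D+k-1}{k}$. By linearity,

$$
\operatorname{rank}Q(g)\le R:=n\binom{D+k-1}{k}.
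$$

The Eckart–Young theorem gives $\|Q(f)-Q(g)\|_F^2\ge4^k(M-R)$. Applying (9) to $f-g$ and dividing by $2^kM$ proves (3).

Finally, the graphs of Theorem 3(a) place every $k$-set in a readable neighborhood. The $L^2$ part of Lemma 1 gives the approximation claim. ∎
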